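\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\G{\mathcal{G}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\NE{\mathrm{NE}}
\newcommand\CS{\mathrm{CS}}

\begin{document}

\title{Cost Sharing Gives the Aspnes Inoculation Model a Constant Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that with cost sharing, every instance of the Aspnes inoculation model has a pure equilibrium costing at most $3$ times the social optimum. For fixed inoculation and infection costs, the factor drops to $2+o(1)$ on $n$-node networks whose optimum is $o(n)$, and $2$ cannot be lowered. For fixed costs, the largest factor by which cost sharing improves the best equilibrium is $\Theta(n)$, and $\Theta(\sqrt{n\Delta})$ under a degree bound $2\le\Delta<n$. Collins \cite{Collins} obtained a factor of order $\sqrt n$ on cycles.
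\end{abstract}

\section{Introduction}
In the inoculation game of Aspnes, Chang and Yampolskiy \cite{Aspnes}, the players are the $n$ nodes of a connected undirected graph $\G$. Each decides whether to inoculate itself at a price $C>0$. A virus then starts at a uniformly random node and spreads through unprotected nodes, and every node that it infects loses $L>0$.

Write $I$ for the inoculated set and $\G_I$ for the graph left when $I$ is deleted. Nodes of $\G_I$ are \emph{vulnerable}, and a \emph{component} is a connected component of $\G_I$. Let $\kappa_i$ be the component of node $i$, with $\kappa_i=\emptyset$ for $i\in I$, and put $k_i=|\kappa_i|$. The expected loss of $i$ is $Lk_i/n$, which equals $C$ at the \emph{threshold} size $t=nC/L$. Summing over nodes gives the \emph{social cost}
\[
C|I|+\frac Ln\sum_A|A|^2\ ,
\]
where $A$ ranges over the components. Its minimum is denoted $\OPT$.

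Let $\NE$ be the least expected social cost of a Nash equilibrium of this game, pure or mixed. Let $\CS$ be the least social cost of a pure equilibrium when nodes may contribute to one another's inoculation, as defined in the next section. We call $\NE/\CS$ the \emph{improvement factor} and $\CS/\OPT$ the \emph{price of stability}.

We show that the price of stability is at most $3$ for all $\G$, $C$ and $L$. It is at most $2$ if $C\ge L$, and at most $2+o(1)$ if $C,L$ are fixed and $\OPT=o(n)$ (Theorem~\ref{Th:upper}). In both cases the constant $2$ is optimal (Theorem~\ref{Th:lower}). Thus on every graph the improvement factor is at least a third of what a central planner could achieve. For fixed $C,L$ this yields the exact order $\sqrt{n\Delta}$ of the largest improvement factor under each degree bound $2\le\Delta<n$ (Theorem~\ref{Th:main}).

\section{Cost Sharing}
Collins \cite{Collins} brought cost sharing into this model. For fixed $L>C$ he showed that on the cycle it supports the optimum and gives an improvement factor of order $\sqrt n$. We know of no earlier sublinear bound on its price of stability for general graphs. In the original game, the worst equilibrium can cost $\Theta(n)$ times the optimum \cite{Aspnes}. For maximum degree $\Delta$ the corresponding bound is $O(\sqrt{n\Delta})$, as stated by Chen, David and Kempe \cite{CDK} and proved, with a matching example for $C\ge L$, by DiCicco, Poskanzer and Reichman \cite{DPR}.

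Unrestricted cost sharing was studied for network design in \cite{ADTW} and for cut games in \cite{ACH}, where flows are used to construct payments. Angulo \cite{Angulo} characterizes stable payments for a single connected public good by the loss that each player's withdrawal would cause. The idea of starting from an optimal inoculated set and only removing nodes from it appears in the opt-out model of \cite{CDK}.

In Collins's game each node $i$ chooses a payment $p_{iu}\ge0$ toward every node $u$. Node $u$ is inoculated exactly when these payments total at least $C$, and $i$ bears the cost $\sum_u p_{iu}+Lk_i/n$. Clearly $\CS\ge\OPT$.

From now on we multiply all payments and costs by $n/L$, except that $\OPT$, $\NE$ and $\CS$ keep their original units. An inoculation then costs $t$, the loss of node $i$ is $k_i$, and the optimum is $\Gamma^*=(n/L)\OPT$. We write $y^+=\max(y,0)$.

\subsection{Fundings}
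For $u\in I$, let $W_u$ consist of $u$ and the components adjacent to it, and let $w_u=|W_u|$. A \emph{funding} of $I$ is a family of numbers $f(i,j,u)\ge0$, indexed by $u\in I$, $i\in W_u$ and $j\in W_u\setminus\kappa_i$, such that with $p_{iu}=\sum_j f(i,j,u)$ we have
\begin{equation}\label{eq:fund}
\sum_u f(i,j,u)\le1\ ,\qquad
\gamma_i:=k_i+\sum_u p_{iu}\le t\ ,\qquad
\sum_i p_{iu}\le t
\end{equation}
for all pairs $(i,j)$, all nodes $i$ and all $u\in I$ respectively. One can read $f(i,j,u)$ as what $i$ pays toward $u$ in order to stay separated from $j$. The funding is \emph{complete} if every $u\in I$ receives exactly $t$.

\begin{lemma}\label{Le:equil}
The payments of a complete funding form a pure equilibrium with inoculated set $I$.
\end{lemma}
\begin{proof}
Consider a deviation by $i$. If it inoculates a node outside $I$, it costs at least $t\ge\gamma_i$. Otherwise it de-inoculates some set $R\subseteq I$, and $i$ cannot have lowered its payments toward $I\setminus R$. Each $u\in R$ has $p_{iu}>0$, so $i\in W_u$. The component of $i$ therefore gains every node of $\bigcup_{u\in R}W_u\setminus\kappa_i$. By the first constraint in (\ref{eq:fund}), $i$ saves at most one unit for each of these nodes. \qed
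\end{proof}

For $S\subseteq I$, put $\Omega=\bigcup_{u\in S}W_u$, and for $i\in\Omega$ put
\[
N_i=\bigcup\{W_u: u\in S,\ i\in W_u\}\ ,\qquad d_i=\min(t,|N_i|)-k_i\ .
\]
By (\ref{eq:fund}), $i$ pays at most $d_i$ toward $S$. A nonempty set $S$ is a \emph{bottleneck} if every $i\in\Omega$ pays exactly $d_i$ toward $S$, and $w_u<t$ for all $u\in S$.

\begin{lemma}\label{Le:flow}
Every funding of $I$ can be replaced, without lowering any $\gamma_i$, by one that is complete or has a bottleneck.
\end{lemma}
\begin{proof}
Fundings are the flows in a layered network with arcs
\[
\text{source}\longrightarrow\text{payer }i\longrightarrow\text{pair }(i,j)
\longrightarrow\text{recipient }u\longrightarrow\text{sink}
\]
of capacities $t-k_i$, $1$, $\infty$ and $t$. Augment along shortest paths until the flow is maximum. This lowers the flow on no source arc.

Suppose that some $u_0\in I$ still receives less than $t$. Let $U$ be the set of vertices that can reach the sink in the residual network, and let $S\ni u_0$ be the set of recipients in $U$. Arcs entering $U$ are saturated, and arcs leaving $U$ carry no flow. Take $i\in\Omega$. All pairs $(i,j)$ with $j\in N_i\setminus\kappa_i$ lie in $U$. So $i$ pays $|N_i|-k_i$ toward $S$ if payer $i$ is outside $U$, and it pays $t-k_i$ toward $S$ if payer $i$ is in $U$. In either case it pays at least $d_i$, hence exactly $d_i$.

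A node $u\in S$ with $w_u\ge t$ has $d_u=t$ and can pay only toward itself, so it receives nothing from other nodes. Remove all such nodes from $S$. This keeps $u_0$, changes no other node's payment toward $S$, and raises no $d_i$. The remaining set is a bottleneck. \qed
\end{proof}

Fix a bottleneck $S$, and call $i\in\Omega$ \emph{full} if $|N_i|>t$. A full node has $\gamma_i=t$. Any other $i\in\Omega$ pays a whole unit toward $S$ on each pair $(i,j)$ with $j\in N_i\setminus\kappa_i$. In particular, each $u\in S$ is not full and pays $w_u$ toward itself.

The nodes of a component $A\subseteq\Omega$ have a common set $N_i=N_A$, so we may speak of full components. Let $S_A\neq\emptyset$ be the set of nodes of $S$ adjacent to $A$, and write
\[
a=|A|\ ,\qquad g=|N_A\setminus A|\ ,\qquad w_A=\min_{u\in S_A}w_u\ .
\]
Note that $a<w_A<t$. Let $c$ be the number of full nodes in $N_A\setminus A$. Call $A$ \emph{heavy} if it is full and $w_A\ge t-a$.

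\begin{lemma}\label{Le:comp}
Let $A\subseteq\Omega$ be a component. If $A$ is not full, then $a\le t/2$ and
\begin{equation}\label{eq:pairs}
t|S_A|\ge a(2g-c)\ge ag\ ,\qquad g-c\ge\frac{ag}{t-a}\ .
\end{equation}
If $a>t/2$, then $A$ is heavy. If $A$ is heavy, then $|S_A|\ge w_A>t/2$.
\end{lemma}
\begin{proof}
Suppose $A$ is not full. For $i\in A$ and $j\in N_A\setminus A$, the pair $(i,j)$ sends one unit to $S_A$, and so does $(j,i)$ unless $j$ is full. This gives the first part of (\ref{eq:pairs}). Each node of $S_A$ pays more than $a$ toward itself, so $ag\le(t-a)|S_A|$. No node of $S_A$ is full, so $|S_A|\le g-c$. This gives the second part, and hence $a\le t/2$.

If $a>t/2$, then $A$ is therefore full, and $w_A>a>t-a$. Finally, if $A$ is heavy, then $t-w_A\le a<w_A$. Thus $w_A>t/2$ and
\[
w_A(t-w_A)\le a(t-a)\le\sum_{u\in S_A}(t-w_u)\le|S_A|(t-w_A)\ ,
\]
where the middle inequality holds because $A$ pays $a(t-a)$ toward $S_A$. \qed
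\end{proof}

\subsection{Price of Stability}
We now de-inoculate nodes until a complete funding exists. The additional infection loss will be charged to the nodes that were inoculated at the start.

\begin{theorem}\label{Th:upper}
For every connected graph and all $C,L>0$,
\[
\frac{\CS}{\OPT}\le\min\left\{3,\ 2+16\sqrt{\frac{L\cdot\OPT}{C^2n}}\right\}.
\]
If $C\ge L$, then $\CS\le2\,\OPT$.
\end{theorem}
\begin{proof}
Let $I_0$ be optimal. Inoculating a node of a component of size $k$ saves at least $2k-1\ge k$ in losses, so every component of $\G_{I_0}$ has size at most $t$. Start with $I=I_0$ and the zero funding.

\medskip\noindent\emph{Merging.}
A set $X$ is \emph{mergeable} if it is connected in $\G$, has size at most $t$, and has all its outside neighbors in $I$. To \emph{merge} $X$ is to de-inoculate $X\cap I$, which makes $X$ a component. We then delete all terms $f(i,j,u)$ with $i,j\in X$; these include all terms with $u\in X$. For $i\in X$, the loss rises by $|X\setminus\kappa_i|$ and the payments fall by at most that much. If now $\gamma_i>t$, we reduce the payments of $i$ until $\gamma_i=t$. The result is a funding, and no $\gamma_i$ has decreased.

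For the analysis, a component $A$ holds a \emph{charge} $z(A,u)\ge0$ on each adjacent $u\in I$, and $z(A)$ is the sum of its charges. The charges on any one node will always total at most $t$. Initially they are zero. When $X$ is merged, the charges of the old components inside $X$ are discarded, and $X$ gets the charges specified below.

\medskip\noindent\emph{The procedure.}
Each round begins by applying Lemma~\ref{Le:flow}. If the funding is complete we stop. Otherwise we take a bottleneck $S$ and perform exactly one of the following three steps. All quantities in a step refer to the state before its merge.

\smallskip\noindent\textbf{Step 1.} If some component $A\subseteq\Omega$ is not full and has $g\le a$, merge $N_A$. The new component inherits the charges of $A$ on the nodes that remain inoculated.

\smallskip
If Step 1 does not apply, we first \emph{refresh} all components $A\subseteq\Omega$. Discard their charges, which leaves $S$ uncharged, and for $u\in S_A$ set
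\[
z(A,u)=\sum_{i\in A}p_{iu}\quad\text{if }a\le t/2\ ,\qquad
z(A,u)=p_{uu}=w_u\quad\text{if }a>t/2\ .
\]
Since $w_u<t$, at most one component adjacent to $u$ is larger than $t/2$. So no payment is used twice, and the charges on $u$ total at most $t$. Every refreshed component has $z(A)\ge a^2$. For $a\le t/2$ this holds because its nodes have $d_i=g>a$ or $d_i=t-a\ge a$. For $a>t/2$ it follows from Lemma~\ref{Le:comp}.

\smallskip\noindent\textbf{Step 2.} If there is a heavy component, let $A$ be a largest one. Choose $u\in S_A$ with $w_u=w_A$ and merge $X=W_u$. Give $X$ the charge $p_{vv}=w_v$ on each $v\in S_A\setminus\{u\}$.

No surviving component uses these payments. Indeed, such a component would be larger than $t/2$ and hence heavy, so $A$ would also be larger than $t/2$, contradicting $w_v<t$. By Lemma~\ref{Le:comp},
\begin{equation}\label{eq:two}
|X|>t/2\ ,\qquad z(X)\ge(w_A-1)w_A\ge|X|^2-t\ .
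\end{equation}

\smallskip\noindent\textbf{Step 3.} Otherwise let $i^*\in\Omega$ minimize $d_i$, and put $\lambda=d_{i^*}$. This node is not full, since a node $i$ of a full component $A$ now has $d_i=t-a>w_A=d_u$ for some $u\in S_A$. Hence $X_0=N_{i^*}$ is mergeable. Among the mergeable sets containing $X_0$, choose $X$ to maximize
\[
\psi(X)=t|X\cap I|+\lambda|X|-|X|^2\ ,
\]
and merge it. Let $Y$ be the component of $\G_{I\setminus(S\cap X)}$ containing $X_0$. Give $X$ the charge $\sum_{i\in Y}p_{iu}$ on each $u\in S\setminus X$. As $Y\subseteq X$, no surviving component uses these payments.

Write $x=|X|\ge\lambda$ and $\delta=t|X\cap I|$. If $i^*\in I$, put $e^*=0$. Otherwise put $e^*=ac$, with $a$ and $c$ taken for the component of $i^*$. We claim that
\begin{equation}\label{eq:three}
\delta+z(X)\ge\lambda x\ ,\qquad x^2\le\delta+\lambda x+e^*\ ,\qquad e^*\le\delta\ .
\end{equation}
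The set $Y$ lies in $\Omega$, so it pays at least $\lambda|Y|$ toward $S$. Every node of $S\cap X$ receiving such a payment belongs to $Y$. Hence $z(X)\ge\lambda|Y|-t|Y\cap I|$. Also $Y$ is mergeable, so $\psi(X)\ge\psi(Y)$, which gives
\[
\delta-t|Y\cap I|\ge(x-|Y|)(x+|Y|-\lambda)\ge\lambda(x-|Y|)\ .
\]
Adding the two estimates proves the first claim. The second follows once we show $\psi(X_0)\ge-e^*$. If $i^*\in I$, then $|X_0|=\lambda$ and $\psi(X_0)\ge0$. Otherwise the component $A$ of $i^*$ has $g=\lambda>a$, and (\ref{eq:pairs}) gives
\[
\psi(X_0)=t|S_A|-a(a+\lambda)\ge a(\lambda-a)-ac\ge-e^*\ .
\]
It also gives $e^*\le ag\le t|S_A|\le\delta$. This proves (\ref{eq:three}).

\smallskip
Each step shrinks $I$, so the procedure stops. By Lemma~\ref{Le:equil} it stops at an equilibrium.

\medskip\noindent\emph{Two estimates.}
Let $Z$ be the set of nodes that were full in at least one round. For a component $A$, let $D(A)=t|A\cap I_0|$, and let $q(A)$ be the sum of the squared sizes of the components of $\G_{I_0}$ inside $A$. Put $\omega(y)=y(t-y)/t$. We will show that every final component satisfies
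\begin{align}
|A|^2&\le q(A)+3D(A)+z(A)+\omega(|A|)\,|A\cap Z|\ ,\label{eq:est3}\\
|A|^2&\le q(A)+2D(A)+z(A)+3|A|\,|A\cap Z|\ .\label{eq:est2}
\end{align}

Tracing the charges of $A$ backwards gives a chain $A_0\subset\dots\subset A_m=A$. Here $A_{j+1}$ arises by applying Step 1 to $A_j$, and no member is refreshed after the chain starts. At the start, $A_0$ is an initial component, has just been refreshed, or has just been created by Step 2 or 3. Let $a_j,g_j,c_j$ be the parameters of the step applied to $A_j$, and let $s_j=t|S_{A_j}|$. This step raises $D$ by at least $s_j$, lowers $z$ by at most $s_j$, does not lower $q$, and adds at least $c_j$ nodes of $Z$.

\medskip\noindent\emph{Proof of (\ref{eq:est3}).}
In all four starting cases we have $|A_0|^2\le q(A_0)+3D(A_0)+z(A_0)$, using (\ref{eq:two}) and (\ref{eq:three}) for the last two. Consider one step of the chain and drop the index $j$. The left side of (\ref{eq:est3}) grows by $2ag+g^2$, while $3D+z$ grows by at least $2s\ge2ag+2a(g-c)$. So it suffices to prove
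\begin{equation}\label{eq:ind}
g^2+a\bigl(\omega(a)-\omega(a+g)\bigr)^+\le2a(g-c)+\omega(a+g)c\ .
\end{equation}
Since $g\le a$, we have $\omega(a)-\omega(a+g)=g(2a+g-t)/t\le g(3a-t)/t$.

If $t\le3a$, then by (\ref{eq:pairs}) the left side of (\ref{eq:ind}) is at most
\[
ag+\frac{ag(3a-t)}t=\frac{3a^2g}t\le\frac{2a^2g}{t-a}\le2a(g-c)\ .
\]
If $t>3a$, the left side is $g^2$. As $\omega(a+g)\ge2g(t-2a)/t$, the right side is at least $2g(g-2ac/t)$. By (\ref{eq:pairs}),
\[
\frac{2ac}t\le g\,\frac{2a(t-2a)}{t(t-a)}\le\frac g2\ ,
\]
where the last step uses $t^2-5at+8a^2\ge0$. So (\ref{eq:ind}) holds in this case too.

\medskip\noindent\emph{Proof of (\ref{eq:est2}).}
Summing over $0\le j<m$, put
\[
h=\sum g_j\ ,\quad P=\sum a_jg_j\ ,\quad Q=\sum g_j^2\ ,\quad
e=\sum a_jc_j\ ,\quad s=\sum s_j\ .
\]
Then
\[
|A|^2-|A_0|^2=2P+Q\ ,\qquad Q\le\min(P,h^2)\ ,\qquad P\ge|A_0|h\ ,\qquad s\ge2P-e\ .
\]

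Suppose first that the chain does not start with Step 3. Then $|A_0|^2\le q(A_0)+D(A_0)+z(A_0)$. Moreover, the charge lost along the chain is at most $P$. To see this, note that an initial component has no charge to lose, and that $|A_0|>t/2$ forces $m=0$. In the remaining case $A_0$ was refreshed and has size at most $t/2$. Each lost charge then consists of payments on pairs in $A_0\times(A\setminus A_0)$, and these total at most $|A_0|h\le P$. So $|A_j|^2-z(A_j)$ grows along the chain by at most $3P+Q\le4P\le2s+2e$. Since $e\le|A|\,|A\cap Z|$, we obtain (\ref{eq:est2}).

Now suppose the chain starts with the set $A_0=X$ of Step 3, and use the notation of that step. The final component $A$ was mergeable at that time, so $\psi(A)\le\psi(X)$. This gives $s+\lambda h\le2P+Q$, and hence
\begin{equation}\label{eq:gap}
h(\lambda-h)\le e\ .
\end{equation}
Let $E=|A|^2-2(\delta+s)-z(A)$. By (\ref{eq:three}) and $2P\le s+e$,
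\[
E\le e^*+e+Q+\bigl[\lambda x-\delta-s-z(A)\bigr]\ .
\]
The bracket is at most $0$, by (\ref{eq:three}) and $z(A)\ge z(X)-s$. It is also at most $\lambda x-s\le\lambda x-2P+e$. We distinguish three cases.
\begin{itemize}
\item If $h\le\lambda/2$, then $Q\le h^2\le e$ by (\ref{eq:gap}). The first bound on the bracket gives $E\le e^*+2e$.
\item If $h\ge\lambda$, then $2P-Q\ge P\ge\lambda x$. The second bound gives $E\le e^*+2e$.
\item If $\lambda/2<h<\lambda$, use $2P-Q\ge2xh-h^2$, $x\ge\lambda$ and (\ref{eq:gap}) to get
\[
\lambda x-(2P-Q)\le x(\lambda-2h)+h^2\le(\lambda-h)^2\le e\ .
\]
The second bound gives $E\le e^*+3e$.
\end{itemize}
The full nodes counted in $e^*$ lie in $A_0$, and those counted by $c_j$ lie in $A_{j+1}\setminus A_j$. Hence $e^*+e\le|A|\,|A\cap Z|$. Together with $D(A)\ge\delta+s$, this proves (\ref{eq:est2}).

\medskip\noindent\emph{Summation.}
Let $I$ be the final inoculated set and $\Gamma=t|I|+\sum_A|A|^2=\sum_i\gamma_i$ its social cost. We have
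\[
\sum_Aq(A)=\Gamma^*-t|I_0|\ ,\qquad\sum_AD(A)=t|I_0\setminus I|\ ,\qquad\sum_Az(A)\le t|I|\ .
\]
No $\gamma_i$ ever decreases, so every $i\in Z$ ends with $\gamma_i=t$ and pays $t-k_i\ge\omega(k_i)$. The last terms of (\ref{eq:est3}) therefore sum to at most the total payment $t|I|$. This gives $\Gamma\le\Gamma^*+2t|I_0|\le3\Gamma^*$.

Also $|Z|\le\Gamma/t$, and every component has size at most $\sqrt\Gamma$. Summing (\ref{eq:est2}) and using $\Gamma\le3\Gamma^*$ gives
\[
\Gamma\le2\Gamma^*+3\sqrt\Gamma\,|Z|\le\left(2+9\sqrt3\,\frac{\sqrt{\Gamma^*}}t\right)\Gamma^*\ .
\]
Here $9\sqrt3<16$ and $\Gamma^*/t^2=L\cdot\OPT/(C^2n)$. Finally, if $C\ge L$, then $t\ge n$, so $Z=\emptyset$ and $\Gamma\le2\Gamma^*$. \qed
\end{proof}

A loss of a factor $2$ can be forced. A set of $H$ nodes split into two parts has at most $H^2/2$ ordered pairs across the split. If keeping the parts separate costs slightly more than this, the nodes will not pay for it, although merging costs about $H^2$.

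\begin{theorem}\label{Th:lower}
Fix $C,L,\varepsilon>0$. For all large $n$ there is a connected graph on $n$ nodes with $\OPT=O(1)$ and $\CS\ge(2-\varepsilon)\OPT$.
\end{theorem}
\begin{proof}
Fix $0<\eta<1$ and an integer $m>6/\eta$. Put $r=m^2$, $M=mr$, $B=r^m$, and
\[
s=\left\lfloor\frac{\sqrt{2tM/(1+\eta)}}{B+1}\right\rfloor\ ,\qquad H=(B+1)s\ .
\]
As $n\to\infty$ we have $H=\Theta(\sqrt n)$ and $tM=(1+\eta+o(1))H^2/2$.

The \emph{gadget} contains $B+1$ disjoint cliques of size $s$: a \emph{core}, and a clique $K_x$ for each $x\in\{1,\dots,r\}^m$. It also contains $M$ \emph{connectors} $(d,v)$, for $1\le d\le m$ and $1\le v\le r$. Connector $(d,v)$ is adjacent to all nodes of the core and of the cliques $K_x$ with $x_d=v$. The other $n-H-M$ nodes form a star whose center is joined to one core node. Inoculating this center and the connectors shows that
\begin{equation}\label{eq:gadget}
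\Gamma^*\le t(M+1)+n+\frac{H^2}{B+1}\ .
\end{equation}
In particular $\OPT=O(1)$.

Consider a pure equilibrium of cost at most $H^2$. It inoculates at most $H^2/t\le2M$ nodes. For large $n$ the center of the star is among them, since otherwise some component has size $n-o(n)$. Every clique has vulnerable nodes. Let $A$ be the component that meets the core. It contains all vulnerable connectors, and every other component in the gadget lies inside one $K_x$.

Let $J$ be the set of inoculated gadget nodes. A node $i$ paying toward $u\in J$ must lie in $W_u$, since otherwise it could withdraw the payment without harm; this is the locality condition of \cite{Collins}. Nor can $i$ gain by withdrawing all its payments toward $J$. Consequently $t|J|$ is at most the number of ordered pairs $(i,j)$ with $j\notin\kappa_i$ and $i,j\in W_u$ for some $u\in J$.

Of these pairs, $O(H)$ involve an inoculated node, and at most $(H+M)^2/2$ have exactly one member in $A$. Any other pair joins distinct cliques $K_x$ and $K_y$. Its node $u$ must be a connector, because the vulnerable neighbors of a clique node all lie in one component. So $x$ and $y$ agree in some coordinate, which leaves at most $mB/r=B/m$ choices of $y$ for each $x$. Therefore
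\[
t|J|\le(1+2/m+o(1))H^2/2\ .
\]
Since $2/m<\eta/3$ and $(1+\eta)(1-\eta/3)\ge1+\eta/3$, we get $|J|\le(1-\eta/3)M$ for large $n$.

Let $\mu_d$ be the fraction of the connectors $(d,\cdot)$ that are vulnerable. Then $\sum_d\mu_d\ge\eta m/3$. The fraction of cliques $K_x$ adjacent to no vulnerable connector is $\prod_d(1-\mu_d)\le\exp(-\eta m/3)$. Hence $|A|\ge(1-\exp(-\eta m/3))H-2M$.

Thus every pure equilibrium, including those of cost above $H^2$, costs at least $(1-\exp(-\eta m/3)-o(1))^2H^2$. Comparing with (\ref{eq:gadget}), where $n=tL/C$, gives
\[
\liminf_{n\to\infty}\frac{\CS}{\OPT}\ge
\frac{2(1-\exp(-\eta m/3))^2}{(1+\eta)\left(1+\frac{1+L/C}M\right)+\frac2{B+1}}\ .
\]
This exceeds $2-\varepsilon$ if we take $\eta$ small and then $m$ large. \qed
\end{proof}

\subsection{Improvement Factor}
It remains to bound the equilibria of the original game from below. Suppose $\G$ has the following property for some $r\ge1$ and $b\le t/2$: for every node $v$, every connected set $W\ni v$ is covered by at most $b$ nodes together with at most $r$ connected subsets of $W\setminus\{v\}$.

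Take any equilibrium, pure or mixed. If nobody ever inoculates, its cost is $n^2$. Otherwise some $v$ inoculates with positive probability. Let $W$ be the random component that $v$ would belong to if it did not inoculate. Inoculation is a best response for $v$, so $\mathbb E|W|\ge t$. Whatever $v$ does, some $r$ or fewer components have total size at least $|W|-b$, so the losses sum to at least $((|W|-b)^+)^2/r$. By Jensen's inequality their expectation is at least $t^2/(4r)$. In the original units,
\begin{equation}\label{eq:NE}
\NE\ge n\min\left\{L,\ \frac{C^2}{4rL}\right\}\ .
\end{equation}

\begin{theorem}\label{Th:main}
Fix $C,L>0$.
\begin{enumerate}
\item On every connected graph, the improvement factor lies between $\frac13\NE/\OPT$ and $\NE/\OPT$.\label{all}
\item For fixed $\Delta$, the improvement factor of every connected $n$-node graph of maximum degree at most $\Delta$ is $\Theta(n/\OPT)$.\label{bounded}
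\item Uniformly for $2\le\Delta\le n-1$, the largest improvement factor among connected $n$-node graphs of maximum degree at most $\Delta$ is $\Theta(\sqrt{n\Delta})$, and a tree attains this order. Without a degree bound the largest improvement factor is $\Theta(n)$.\label{largest}
\end{enumerate}
\end{theorem}
\begin{proof}
Part~\ref{all} follows from $\OPT\le\CS\le3\,\OPT$. Every node can inoculate itself, so $\NE\le Cn$. For large $n$ and maximum degree at most $\Delta$, (\ref{eq:NE}) applies with $b=1$ and $r=\Delta$. This proves part~\ref{bounded}.

The upper bound in part~\ref{largest} is the counting argument of \cite{DPR}. If $I=\emptyset$ or $|I|\ge n/2$, the social cost in the original units is at least $n\min(L,C/2)$. Otherwise there are at most $\Delta|I|$ components, and the cost is at least
\[
C|I|+\frac{Ln}{4\Delta|I|}\ge\sqrt{CLn/\Delta}\ .
\]
So $\NE/\CS\le Cn/\OPT=O(\sqrt{n\Delta})$.

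For the lower bound with $\Delta=2$, take a path. Inoculating every $\lceil\sqrt n\rceil$th node gives $\OPT=O(\sqrt n)$, and part~\ref{bounded} applies.

For $\Delta\ge3$ we use hubs and paths, as in \cite{DPR}, arranged so that even the best equilibrium is expensive. Let $n$ be large, and divide the nodes as evenly as possible into
\[
\nu=\lceil\sqrt{n/\Delta}\rceil+\lceil4L/C\rceil
\]
groups. Each group has at most $t/4+1\le t/2$ nodes. Choose a hub in each group. Divide the rest of the group as evenly as possible into $\Delta-2$ paths, possibly empty, and attach each to the hub by one end. Finally join the hubs in a path. The result is a tree of maximum degree at most $\Delta$.

Since $\Delta-2\ge\Delta/3$, each attached path has at most $\lceil n/(\nu(\Delta-2))\rceil\le4\sqrt{n/\Delta}$ nodes. Inoculating the hubs and applying Theorem~\ref{Th:upper} gives
\[
\CS\le3\,\OPT\le3\left(C\nu+4L\sqrt{n/\Delta}\right)=O(\sqrt{n/\Delta})\ .
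\]
On the other hand, deleting the group of $v$ from a connected set $W\ni v$ leaves at most two connected sets. So (\ref{eq:NE}) applies with $b=t/2$ and $r=2$, and $\NE$ is at least a constant times $n$. The improvement factor of this tree is therefore of order $\sqrt{n\Delta}$. \qed
\end{proof}

For fixed $C,L$, trees have $\OPT=O(\sqrt n)$ and planar graphs have $\OPT=O(n^{2/3})$ \cite[Appendix~A]{DPR}. So the factor $\Theta(\sqrt n)$ that Collins found on cycles holds on every tree of bounded degree, and every connected planar graph of bounded degree has improvement factor at least of order $n^{1/3}$.

For rational $C,L$, the factor $3$ is also algorithmic. Taking $X=Y=X_0$ in Step 3 preserves (\ref{eq:three}) and (\ref{eq:est3}). Their proofs need no property of $I_0$ except that its components have size at most $t$, and further inoculations achieve this while lowering the cost. Thus at most $n+1$ maximum-flow computations turn any inoculated set into a pure equilibrium of at most three times its cost. Starting from the $O(\log n)$-approximation of the social optimum in \cite{CDK}, one finds an equilibrium of cost $O(\log n)\cdot\OPT$ in polynomial time.

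The worst price of stability over all graphs and all $C<L$ lies between $2$ and $3$, and we have not determined its exact value.

\end{document}
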